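\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\erm}{{\text{\tiny ERM}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Attunement Does Not See the Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the attunement of a learning machine (the exponent $a$ for which a proportion of about $r^a$ of its hypotheses have risk below $r$) is computed for inputs that lie on a manifold or a fractal. For a perceptron with $p$ features there is a sharp threshold at dimension one. Below it the attunement is zero for almost every teacher. On a smooth curve it is at most the number of times the decision boundary crosses the curve. Above dimension one, provided no hyperplane carries positive probability, almost every teacher that cuts the data has attunement $p-1$, exactly as for Gaussian inputs. A corresponding formula is obtained for deep ReLU networks. The effect is present in the true learning curve. The expected risk of a random perceptron that fits $m$ examples is shown to be asymptotic to $\gamma\,(p-1)/m$ with $0.588<\gamma\le 2/3$, and no algorithm can bring the constant below $0.392$. The proofs rest on a general position theorem for the hyperplane slices of measures that vanish on curves.
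\end{abstract}

\section{Introduction}

Classical learning theory judges a machine by its capacity, which takes no account of the data. \citet{marcu} proposed looking instead at the distribution of risks, $\rho(r)$, of a randomly drawn hypothesis. If the proportion of hypotheses with risk at most $r$ behaves like $r^a$, their annealed approximation predicts a risk of about $a/m$ for a random hypothesis that fits $m$ examples. They call the exponent the \textit{attunement}. Their closing argument for preferring it to capacity is a perceptron with $p$ features whose inputs lie in a subspace of dimension $p'$. The capacity is set by $p$, but the attunement is set by $p'$.

Real data are seldom thought to fill a subspace. They are more often said to lie on a curved manifold, or some rougher set, of low intrinsic dimension. In this paper we ask whether attunement detects this kind of structure. We find that it does so only when the dimension is at most one. Suppose that the inputs have Hausdorff dimension $1.01$ and that no hyperplane carries positive probability. Then almost every teacher that cuts through the data has attunement $p-1$, the same as if the inputs filled the whole space. The true asymptotic learning curve is within seven per cent of $0.625\,(p-1)/m$, the familiar value for high-dimensional Gaussian inputs. For a deep ReLU network with inputs on a curved surface, the attunement is unchanged when the surface is thickened into a set of full dimension.

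The idea is as follows. A small change of the weights only affects inputs close to the decision boundary. The attunement therefore counts the directions spanned by the \emph{slice} of the data along that boundary. A set of dimension $1.01$ has slices of dimension about $0.01$, and it is not obvious why these should span the whole boundary. They might lie in a small subspace that moves with the teacher. Over the complex numbers this does happen: the real points of $\mathbb{C}^3$ form a set of larger dimension than a complex curve, yet a typical complex affine plane meets them in a straight line. We prove that over the real numbers the only obstructions are curves and subspaces of positive probability. No smoothness or self-similarity is assumed.

Section~\ref{sec:framework} defines slices. In Section~\ref{sec:perceptron} we compute the attunement of the perceptron, using a general position theorem that is proved in Section~\ref{sec:gp}. Section~\ref{sec:relu} treats ReLU networks. In Section~\ref{sec:quenched} we obtain the learning curve of the perceptron without the annealed approximation. Three technical lemmas are proved in the appendices.

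Our work is related to several lines of research. \citet{belcher} argue heuristically that the attunement counts the directions in which the risk changes, and expect it to depend little on the data. We identify conditions under which this is true. \citet{chun} draws a distinction between flat and curved inputs for the learning coefficient of singular learning theory. With a smooth loss all inputs contribute, so slices do not arise there. Learning curves of order $p/m$ are classical for regular input densities \citep{afs,amari,opper,engel}. Matching lower bounds for a fixed input distribution were proved in the uniform and log-concave cases by \citet{long} and \citet{balcan}. Low-dimensional data have been studied through nonparametric bounds \citep{narayanan}, proportional limits \citep{goldt} and the counting of dichotomies \citep{haberle}. These works do not determine the attunement.

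On the geometric side, our theorem is a version for measures of the general position theorem for algebraic curves \citep{acgh}. The closest result we know is due to \citet{boz}, who build on the radial projection theorems of \citet{osw} and \citet{ren}. They show, in particular, that a set carrying an irreducible Frostman measure of exponent above one spans a set of hyperplanes of full Hausdorff dimension. We obtain positive measure in that case. Their estimates could plausibly be made to give our theorem for such measures, but our argument is elementary and needs no Frostman condition. Its planar step adapts Besicovitch's proof of his projection theorem \citep[Chapters~15 and~18]{mattila}. That step is close to a theorem of \citet{tasso} about measures whose slices are purely atomic.

\section{Framework}
\label{sec:framework}

A perceptron with weights $w\in\R^p$ predicts $\sgn(w\cdot x)$. Only the direction of an input matters, so we describe the inputs by a Borel probability measure $\mu$ on the unit sphere $S\subset\R^p$, where $p\ge3$. The labels come from a teacher $w^*\in S$, and the risk is
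\[
R(w)=\mu\{x:\sgn(w\cdot x)\ne\sgn(w^*\cdot x)\}.
\]
Let $F(r)$ be the probability that $R(w)\le r$ when $w$ is uniform on $S$. Thus $\rho=F'$ when a density exists. The attunement is
\[
a=\lim_{r\downarrow0}\frac{\ln F(r)}{\ln r}.
\]
This is the parameter $a$ in the $\beta$-Risk model of \citet{marcu}, and is one more than the exponent of $\rho$. ``Almost every teacher'' refers to the uniform or Lebesgue measure. The letters $c$ and $C$ denote positive constants that may depend on the inputs and the teacher, and $\asymp$ denotes equality up to such constants.

A \textit{curve} is a one-dimensional embedded $C^1$ submanifold. We say that a finite measure
\begin{itemize}
\item is \textit{irreducible} if it vanishes on every proper linear subspace;
\item is \textit{curve-free} if it vanishes on every curve;
\item has \textit{dimension above one} if it vanishes on every Borel set of Hausdorff dimension at most one.
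\end{itemize}
A measure of dimension above one is curve-free.

\subsection{Slices}

Let $\mu$ be a finite measure on $S$ and let $w\neq0$. A finite measure $\mu_w$ is the \textit{slice} of $\mu$ at $w$ if
\begin{equation}\label{eq:slice}
\lim_{t\downarrow0}\frac1t\int f\Big(x,\frac{w\cdot x}{t}\Big)\,\mu(\dd x)=\int\!\!\int_\R f(x,s)\,\dd s\,\mu_w(\dd x)
\end{equation}
for every continuous, compactly supported $f$ on $S\times\R$. A slice is carried by the hyperplane $w^\perp$. When it exists,
\begin{equation}\label{eq:margin}
\mu\{x:|w\cdot x|\le t\}=\big(2\mu_w(S)+o(1)\big)\,t ,
\end{equation}
so the left side is at most $Ct$ for all $t>0$. We say that $w$ \textit{cuts} $\mu$ if the slice exists and is not zero. This means that inputs fall within distance $t$ of the boundary with probability of order $t$. Where there is no slice we put $\mu_w=0$.

\begin{lemma}\label{lem:slices}
The slice exists for almost every $w$ and depends on $w$ in a Borel way. For every Borel function $G\ge0$,
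\begin{equation}\label{eq:flag}
\int_{\R^p}\int G(x,w)\,\mu_w(\dd x)\,\dd w\le\int\int_{x^\perp}G(x,w)\,\dd w\,\mu(\dd x).
\end{equation}
Equality holds if $\mu$ has dimension above one.
\end{lemma}

The proof, which is standard, is in Appendix~\ref{app:slices}. The case of equality shows that cutting teachers are plentiful. Draw an input $x$ from $\mu$ and then a standard Gaussian vector $w$ in $x^\perp$. Above dimension one, $w$ has a density proportional to $\mu_w(S)\,\mathrm{e}^{-|w|^2/2}$. So cutting teachers have positive measure. Moreover, any statement about almost every cutting teacher holds with probability one for a random boundary through a random input.

\subsection{The Risk Near the Teacher}

For $v\perp w^*$ we write
\[
\|v\|_*=\int|v\cdot x|\,\mu_{w^*}(\dd x).
\]
We say that the slice \textit{spans} if its support spans $w^{*\perp}$. This holds exactly when $\|\cdot\|_*$ is a norm.

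\begin{lemma}\label{lem:local}
Let $\mu$ be a finite measure whose slice at $w^*$ exists and spans. Then $R(w^*+v)=\|v\|_*+o(|v|)$ as $v\to0$ in $w^{*\perp}$, and $R(w)\asymp|w-w^*|$ on the whole of $S$.
\end{lemma}

\begin{proof}
With $s=w^*\cdot x/t$, the weights $w^*+tv$ err on $x$ when $\sgn(s+v\cdot x)\neq\sgn s$. For the measure $\mu_{w^*}(\dd x)\,\dd s$, this bounded set of pairs $(x,s)$ has mass $\|v\|_*$ and a null boundary. Hence $R(w^*+tv)/t\to\|v\|_*$ by Equation~\eqref{eq:slice}. Moving $v$ by at most $\epsilon$ only alters the set inside $\{|s+v\cdot x|\le\epsilon\}$, so the convergence is uniform over unit vectors $v$. This proves the first claim, and the second claim near $w^*$.

As $w$ moves along a great circle from $w^*$ to $-w^*$, each input outside the null set $w^{*\perp}$ changes label exactly once. So $R$ is non-decreasing along the way. It is therefore bounded below outside any neighbourhood of $w^*$, which gives the second claim everywhere.
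\end{proof}

We will also use an elementary volume estimate. Let $P_W$ be the orthogonal projection onto a subspace $W\subseteq w^{*\perp}$. If
\begin{equation}\label{eq:W}
R(w)\ge c\,|P_Ww|\ \text{ on } S,\qquad R(w)\le C\,|P_Ww|\ \text{ near } w^*,
\end{equation}
then $F(r)\asymp r^{\dim W}$, so the attunement is $\dim W$.

\section{The Attunement of the Perceptron}
\label{sec:perceptron}

\subsection{Dust and Curves}

We start with the simple cases, in which low dimension does help.

\begin{proposition}\label{prop:low}
\begin{enumerate}
\item[(i)] If the support of $\mu$ has zero length, in particular if it has dimension below one, then $a=0$ for almost every teacher.
\item[(ii)] Let $\mu$ be carried by a compact embedded $C^1$ arc $\Gamma\subset S$, with a density between two positive constants. For almost every teacher, $a$ is the dimension of the span of $\Gamma\cap w^{*\perp}$. Its average over teachers is at most $\mathrm{length}(\Gamma)/\pi$, whatever the value of $p$.
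\end{enumerate}
\end{proposition}

\begin{proof}
(i) A random hyperplane meets a cap of radius $t$ with probability $O(t)$. The support can be covered by caps of arbitrarily small total radius, so almost every hyperplane misses it. Then $F(0)>0$.

(ii) By Sard's theorem in one variable, almost every hyperplane meets $\Gamma$ transversally at finitely many interior points $x_1,\dots,x_k$. A unit vector $w$ predicts a constant label within distance $|w\cdot x_j|$ of $x_j$, whereas the teacher changes label at $x_j$. So $R(w)\ge c\max_j|w\cdot x_j|$. If $w$ is near $w^*$, it has one crossing within $C|w\cdot x_j|$ of each $x_j$ and no others. Thus \eqref{eq:W} holds with $W$ the span of the $x_j$. Finally $a\le k$, and $\E[k]=\mathrm{length}(\Gamma)/\pi$ by Crofton's formula.
\end{proof}

A short arc of the normalised moment curve $(1,t,\dots,t^{p-1})$ carries an irreducible measure, yet an open set of teachers cross it once and have $a=1$. So irreducibility alone does not force a large attunement.

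\subsection{Above Dimension One}

The next theorem is the main geometric result. We prove it in Section~\ref{sec:gp}.

\begin{theorem}[General position]\label{thm:gp}
Let $\mu$ be a finite, irreducible, curve-free measure on $S$. For almost every $w$, the slice $\mu_w$ vanishes on every proper subspace of $w^\perp$.
\end{theorem}

In particular, almost every slice is either zero or spans. This determines the distribution of risks near zero.

\begin{theorem}\label{thm:main}
Let the inputs be irreducible and curve-free. For almost every teacher that cuts them,
\[
F(r)\sim\frac{\mathrm{vol}\{v\in w^{*\perp}:\|v\|_*\le1\}}{\mathrm{area}(S)}\;r^{p-1}\qquad\text{as } r\downarrow0 ,
\]
and the constant is finite and positive. The attunement is therefore $p-1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:gp} the slice spans. By Lemma~\ref{lem:local} the set $\{R\le r\}$ shrinks to $w^*$. In the chart $w\propto w^*+v$ it lies between two $\|\cdot\|_*$-balls of radii $(1\pm o(1))\,r$. The Jacobian of this chart is one at $v=0$.
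\end{proof}

As an example, take any $p$ linearly independent real-analytic features on the plane, including the constant and the two coordinates. Let the raw inputs follow the natural measure on the Sierpi\'nski gasket, or any other planar measure of dimension above one. The normalised feature map is an embedding, so it preserves dimension. The zero set of a non-zero analytic function has dimension at most one, so the features are irreducible. The attunement is then $p-1$, the same as on a filled square.

\subsection{Unions of Subspaces}

Above dimension one it is linear structure that lowers the attunement. The following formula extends the example of a single subspace.

\begin{theorem}\label{thm:mix}
Let $\mu=\mu_1+\dots+\mu_N$, where $\mu_j$ is curve-free, is carried by a subspace $V_j$ and is irreducible within $V_j$. Consider teachers whose boundary cuts $\mu_j$ for $j\in J$ and misses the support of $\mu_j$ for $j\notin J$. For almost every such teacher $F(r)\asymp r^a$, where
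\begin{equation}\label{eq:lovasz}
a=\min\ \sum_{i}\Big(\dim\sum_{j\in J_i}V_j-1\Big)
\end{equation}
and the minimum is over all partitions of $J$ into non-empty sets $J_i$.
\end{theorem}

\begin{proof}
Put $W_j=V_j\cap w^{*\perp}$ and $W=\sum_{j\in J}W_j$. For $j\in J$, let $u_j$ and $u_j^*$ be the normalised projections of $w$ and $w^*$ onto $V_j$. Applying Theorem~\ref{thm:gp} and Lemma~\ref{lem:local} inside $V_j$, the contribution of $\mu_j$ to $R(w)$ is of order $|u_j-u_j^*|$. This is at least $|P_{W_j}w|$, and near $w^*$ it is at most $C|P_{W_j}w|$. The other components contribute nothing near $w^*$. Since $\sum_{j\in J}|P_{W_j}w|\asymp|P_Ww|$, condition \eqref{eq:W} holds and $a=\dim W$.

A theorem of \citet{lovasz} states that, for a generic hyperplane $w^{*\perp}$, the dimension of $\sum_{j\in J}(V_j\cap w^{*\perp})$ equals the right side of \eqref{eq:lovasz}. A complete proof is given by \citet{raz}.
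\end{proof}

\section{General Position}
\label{sec:gp}

We prove Theorem~\ref{thm:gp} by induction on $p$, viewing the data from one of its own points. The induction starts from the following lemma, which is proved in Appendix~\ref{app:plane}.

\begin{lemma}\label{lem:plane}
If $p=3$ and $\mu$ is a finite curve-free measure, then almost every slice has no atoms.
\end{lemma}

For $x\in S$ let $Q_x$ be the orthogonal projection onto $x^\perp$. Define $\pi_x(y)=Q_xy/|Q_xy|$ for $y\ne\pm x$. The image $\pi_x\mu$ is a measure on the unit sphere of $x^\perp$. We need it to inherit both hypotheses.

\begin{lemma}\label{lem:project}
Let $p\ge4$ and let $\mu$ be finite, irreducible and curve-free. For $\mu$-almost every $x$, the measure $\pi_x\mu$ is irreducible in $x^\perp$ and curve-free.
\end{lemma}

\begin{proof}
The preimage of a proper subspace $L\subset x^\perp$ lies in the proper subspace $L+\R x$. This gives irreducibility.

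Call a two-dimensional embedded $C^1$ submanifold $\Sigma\subset S$ a surface. For $y\in\Sigma$, let $T_y\Sigma$ be the three-dimensional linear space spanned by $y$ and the tangent plane at $y$. Suppose that two surfaces have $T_y\Sigma\ne T_y\Sigma'$ at a common point. Then some $C^1$ function near $y$ vanishes on $\Sigma'$ and has non-zero derivative along $\Sigma$. By the implicit function theorem, $\Sigma\cap\Sigma'$ lies in a curve near $y$. Countably many such curves cover all these points. Hence $T_y\Sigma=T_y\Sigma'$ for $\mu$-almost every $y\in\Sigma\cap\Sigma'$.

Choose surfaces $\Sigma_1,\Sigma_2,\dots$ whose union $U$ has the largest measure among all countable unions of surfaces. For $y\in U$ put $T(y)=T_y\Sigma_i$, where $i$ is the first index with $y\in\Sigma_i$. For any surface $\Sigma$, almost every $y\in\Sigma$ then lies in $U$ and satisfies $T_y\Sigma=T(y)$.

Now suppose that $\pi_x\mu$ gives positive mass to a curve $\Gamma$. The cone $\Sigma=\pi_x^{-1}(\Gamma)$ is a surface of positive measure. It is a union of great semicircles from $x$ to $-x$, so $x\in T_y\Sigma$ for all $y\in\Sigma$. Therefore $\mu\{y\in U:x\in T(y)\}>0$. On the other hand, each $T(y)$ is a proper subspace because $p\ge4$, so
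\[
\int\mu\{y\in U:x\in T(y)\}\,\mu(\dd x)=\int_U\mu\big(T(y)\big)\,\mu(\dd y)=0 .
\]
Such points $x$ therefore lie in a $\mu$-null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
For $p=3$, a proper subspace of $w^\perp$ meets $S$ in at most two points, so the claim is Lemma~\ref{lem:plane}. Let $p\ge4$. Adding the uniform measure to $\mu$ preserves the hypotheses. It adds to each slice a positive multiple of the uniform measure on $S\cap w^\perp$. We assume that this has been done.

Let $\mathcal N$ be the set of pairs $(x,w)$ such that some proper subspace $L$ of $w^\perp$ contains $x$ and has $\mu_w(L\setminus\{\pm x\})>0$. Fix $x$ as in Lemma~\ref{lem:project}. By induction, for almost every $w\in x^\perp$ the slice $(\pi_x\mu)_w$ exists and vanishes on all proper subspaces of $w^\perp\cap x^\perp$. We claim that $(x,w)\notin\mathcal N$ for these $w$.

This is trivial if $\mu$ has no slice at $w$, so suppose that it has one. Take continuous functions $\phi\ge0$ on $S\cap x^\perp$, $\chi:S\to[0,1]$ vanishing near $\pm x$, and $g\ge0$ on $\R$ with compact support and integral one. Apply \eqref{eq:slice} to
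\[
f(y,s)=\chi(y)\,\phi(\pi_xy)\,g\big(s/|Q_xy|\big).
\]
Since $w\cdot y/|Q_xy|=w\cdot\pi_xy$ and $\chi\le1$, we obtain
\[
\int\chi(y)\,|Q_xy|\,\phi(\pi_xy)\,\mu_w(\dd y)\le\int\phi\,\dd(\pi_x\mu)_w .
\]
As $\phi$ and $\chi$ are arbitrary, the preimage under $\pi_x$ of a $(\pi_x\mu)_w$-null set is $\mu_w$-null. If $L$ is a proper subspace of $w^\perp$ containing $x$, then $\pi_x$ maps $L\setminus\{\pm x\}$ into the proper subspace $L\cap x^\perp$ of $w^\perp\cap x^\perp$. This proves the claim.

The set $\mathcal N$ is a projection of a Borel set of triples $(x,w,L)$, so it is universally measurable. By Fubini's theorem it is null for the measure on the right of \eqref{eq:flag}. It is therefore null for the measure on the left. That is, for almost every $w$,
\begin{equation}\label{eq:good}
(x,w)\notin\mathcal N\quad\text{for $\mu_w$-almost every }x.
\end{equation}
Take such a $w$. Suppose that $\mu_w$ has an atom $y$. For every $x\neq\pm y$ in $S\cap w^\perp$, the span of $x$ and $y$ has dimension $2<p-1$, so $(x,w)\in\mathcal N$. These $x$ have positive mass because of the uniform part, contradicting \eqref{eq:good}. Thus $\mu_w$ has no atoms. If now $\mu_w(L)>0$ for a proper subspace $L$, then $(x,w)\in\mathcal N$ for every $x\in L\cap S$. This again contradicts \eqref{eq:good}.
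\end{proof}

By \eqref{eq:flag}, a Borel set that carries $\mu$ also carries almost every slice. Hence a Borel set carrying an irreducible probability measure of dimension above one spans a set of hyperplanes of positive measure, as stated in the Introduction.

\section{Deep ReLU Networks}
\label{sec:relu}

The decision boundary of a ReLU network is made of flat pieces, and Theorem~\ref{thm:gp} can be applied to each of them. We consider a fully connected network of any depth, with a bias at every unit, that predicts the sign of a scalar output. Its parameters $\theta$ are drawn from a prior $\Pi$ with a continuous positive density, and $F(r)=\Pi\{R\le r\}$. The teacher $\theta^*$ is a network of the same architecture.

The inputs $z\in\R^n$, where $n\ge2$, have a compactly supported distribution that vanishes on curves and on affine hyperplanes. We replace $z$ by $x=(z,1)/|(z,1)|$ and regard the biases as weights on the last coordinate. This does not alter the predictions. The law $\mu$ of $x$ is irreducible and curve-free.

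An activation pattern $\alpha$ gives each hidden unit $i$ a sign $\alpha_i$. Freeze the positive units to be linear and the negative ones to be zero. The input to unit $i$ becomes a linear form $b_{\alpha,i}(\theta)\cdot x$, and the output becomes $w_\alpha(\theta)\cdot x$. Their coefficients are polynomials in $\theta$. We define the open region and the closed facet of the pattern by
\begin{align*}
O_\alpha(\theta)&=\{x:\alpha_i\,b_{\alpha,i}\cdot x>0\text{ for all }i\},\\
D_\alpha(\theta)&=\{x:\alpha_i\,b_{\alpha,i}\cdot x\ge0\text{ for all }i,\ w_\alpha\cdot x=0\}.
\end{align*}
The network acts as the perceptron $w_\alpha$ on $O_\alpha$, and its output vanishes only on the facets.

Let $J$ be the set of patterns for which $D_\alpha(\theta^*)$ meets the support of $\mu$. We call the teacher \textit{clean} if it cuts the data inside each of these regions, that is, if $\mu_{w_\alpha(\theta^*)}(O_\alpha(\theta^*))>0$ for all $\alpha\in J$. Let $k(J)$ be the largest rank of the derivative of
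\[
\Phi_J(\theta)=\big(w_\alpha(\theta)/|w_\alpha(\theta)|\big)_{\alpha\in J}.
\]
This is the number of independent ways in which the facets in $J$ can move. It depends only on $J$ and the architecture.

\begin{theorem}\label{thm:relu}
For almost every clean teacher and all small $r$,
\[
c\,r^{k(J)}\le F(r)\le C\,r^{k(J)}\ln^2(1/r).
\]
The attunement is therefore $k(J)$. It is at least $n$ whenever $J$ is non-empty.
\end{theorem}

\begin{proof}
\textit{Generic teachers.} Suppose that $\alpha$ switches off a whole layer. The frozen output is then a multiple of the last coordinate of $x$. The multiple is non-zero for almost every $\theta^*$, and then $\alpha\notin J$. For any other pattern, pick an active unit in the first layer and let $\theta_1\in\R^{n+1}$ be its weights and bias. Then $w_\alpha=\ell\,\theta_1+\psi$, where $\ell$ and $\psi$ are polynomials in the other parameters and $\ell$ is not identically zero. Consequently $k(J)\ge n$ if $\alpha\in J$. Also, null sets have null preimages under $w_\alpha$. So we may assume that, for each $\alpha\in J$, the slice at $w_\alpha(\theta^*)$ exists and satisfies the conclusion of Theorem~\ref{thm:gp}. The minors of the derivative of $\Phi_J$ are polynomials up to positive factors, so we may also assume that its rank is $k=k(J)$ near $\theta^*$.

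\textit{Nearby parameters.} By the constant rank theorem there are smooth coordinates $(u,u')$, ranging over a box centred at $\theta^*=(0,0)$, with $u\in\R^k$ and $|\Phi_J(\theta)-\Phi_J(\theta^*)|\asymp|u|$. We show that $R(\theta)\asymp|u|$ if the box is small.

For $\alpha\in J$ choose a continuous $\chi:S\to[0,1]$ with compact support in $O_\alpha(\theta^*)$ and positive integral against the slice. The slice of $\chi\mu$ is $\chi$ times the slice of $\mu$, so it spans. For $\theta$ near $\theta^*$ the support of $\chi$ stays in $O_\alpha(\theta)$. Lemma~\ref{lem:local}, applied to each of these measures $\chi\mu$, gives $R(\theta)\ge c|u|$.

By compactness we can shrink the box so that no facet outside $J$ meets the support of $\mu$ anywhere in it. Suppose that $\theta$ errs on a point $x$ of the support. Then the output at $x$ vanishes at some $\theta'$ on the coordinate segment from $\theta^*$ to $\theta$. So $w_\alpha(\theta')\cdot x=0$ for some $\alpha\in J$, and hence $|w_\alpha(\theta^*)\cdot x|\le C|u|$. By \eqref{eq:margin}, $R(\theta)\le C|u|$.

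It follows that $\Pi(A\cap\{R\le r\})\asymp r^k$ for every small enough open set $A$ containing $\theta^*$. This gives the lower bound on $F$.

\textit{Distant parameters.} We must rule out a much larger contribution from elsewhere, for which we use a standard covering argument. The probability that two networks disagree is a pseudometric. Write $B(\theta,r)$ for its closed balls. For an open rational box $A$ and $r=2^{-j}$, let
\[
A_j=\big\{\theta\in A:\ \Pi(B(\theta,r))>j^2\,\Pi(A\cap B(\theta,2r))\big\}.
\]
Take a maximal set of points $\theta_i\in A_j$ at distances greater than $2r$ from each other. The balls $B(\theta_i,r)$ are disjoint and have positive mass, so there are countably many. The balls $B(\theta_i,2r)$ cover $A_j$. Thus $\Pi(A_j)\le j^{-2}\sum_i\Pi(B(\theta_i,r))\le j^{-2}$. By the Borel--Cantelli lemma, for almost every $\theta^*$, every rational box $A$ containing it and all large $j$,
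\[
F(2^{-j})\le j^2\,\Pi\big(A\cap\{R\le2^{1-j}\}\big).
\]
Taking $A$ small gives the upper bound.
\end{proof}

The data thus enter only through the list of facets that they meet. For smooth data, cleanliness is automatic.

\begin{corollary}\label{cor:thick}
Let $M\subset\R^n$ be a compact $C^\infty$ submanifold without boundary, of dimension at least two, that meets every affine hyperplane in a set of zero volume in $M$. Let the inputs have a density on $M$ bounded away from zero. Then almost every teacher is clean. For almost every teacher and all large $j$, the attunement is the same as for inputs uniform on the $1/j$-neighbourhood of $M$ in $\R^n$.
\end{corollary}

\begin{proof}
Fix the weights and a pattern $\alpha$. The frozen unit inputs and the frozen output are affine functions of $z$. Their linear parts do not involve the biases. Their constant terms are obtained from the biases by a triangular linear map with unit diagonal. By Sard's theorem, for almost all biases, those of the functions that vanish at any given point of $M$ have independent differentials along $M$ there.

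If $D_\alpha$ meets $M$ we can therefore use these functions as local coordinates. We find a point of $M\cap O_\alpha$ at which the output vanishes with non-zero differential. In any neighbourhood of this point, $|w_\alpha\cdot x|\le t$ has probability at least $ct$ for small $t$. So the teacher is clean. The same point shows that the teacher cuts the thickened data inside $O_\alpha$. Facets that miss $M$ also miss its closed $1/j$-neighbourhood when $j$ is large. Theorem~\ref{thm:relu} thus applies to both distributions with the same $J$.
\end{proof}

\section{Beyond the Annealed Approximation}
\label{sec:quenched}

It could be that attunement overlooks an advantage which real learning enjoys. For the perceptron we can exclude this. Let $R_\erm$ be the risk of Gibbs learning, that is, of a perceptron drawn uniformly from those that fit $m$ independent examples.

\begin{theorem}\label{thm:curve}
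Let the inputs be irreducible and curve-free, and put $a=p-1$.
\begin{enumerate}
\item[(i)] For almost every cutting teacher, $m\,\E[R_\erm]\to\gamma\,a$, where $\gamma$ may depend on the inputs and the teacher, and $0.588<\gamma\le 2/3$.
\item[(ii)] Take any measurable learning algorithm, which may be randomised, may know $\mu$ and may return any classifier. For almost every cutting teacher its risk $R_m$ satisfies $\limsup_m m\,\E[R_m]\ge0.392\,a$.
\end{enumerate}
\end{theorem}

For Gaussian inputs in high dimension, the Gibbs and Bayes constants are $0.625$ and $0.442$ \citep{opper,engel}. Our proof uses the identity behind the entropic learning curve of \citet{amari}. Like \citet{hks}, we compare the error with the information gained from an example, and we sharpen the comparison using convexity.

Fix a teacher whose slice $\lambda=\mu_{w^*}$ spans. Write $w\propto w^*+\xi/m$, with $\xi\in w^{*\perp}\cong\R^a$. An example $x$ defines the hyperplane $\{\xi:s+\xi\cdot x=0\}$, where $s=m\,w^*\cdot x$. In the limit the pairs $(x,s)$ form a Poisson process of intensity $\lambda(\dd x)\,\dd s$. Let $Z$ be the cell of these hyperplanes that contains the origin, and $|Z|$ its volume. Let $q(x,s)$ be the fraction of $Z$ on which $s+\xi\cdot x>0$. For a function $g$ on $[0,1]$ define
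\[
I[g]=\E\int\!\!\int_\R g\big(q(x,s)\big)\,\dd s\,\lambda(\dd x).
\]
We use three functions,
\[
g_1(u)=2u(1-u),\qquad g_2(u)=\min(u,1-u),\qquad H(u)=-u\ln u-(1-u)\ln(1-u).
\]
The passage to the limit is justified in Appendix~\ref{app:limit}, where we prove the following lemma.

\begin{lemma}\label{lem:limit}
The cell $Z$ is almost surely bounded, $\E\big|\ln|Z|\big|<\infty$, and
\begin{equation}\label{eq:gibbs}
m\,\E[R_\erm]\to\E\Big[\frac1{|Z|}\int_Z\|\xi\|_*\,\dd\xi\Big].
\end{equation}
Suppose also that $w^*$ is a density point of a Borel set $B\subseteq S$. Among the perceptrons in $B$ that fit the examples, let $q_m(x)$ be the proportion that label $x$ positive. Then
\begin{equation}\label{eq:bayes}
\liminf_m\ m\,\E\int g_2\big(q_m(x)\big)\,\mu(\dd x)\ge I[g_2].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
By Theorem~\ref{thm:gp}, almost every cutting teacher has a slice that spans.

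\textit{The origin is a uniform point of its cell.} The hyperplane process is invariant under translations of $\R^a$. So for $G\ge0$ and fixed $\eta$, the variables $1_{\{\eta\in Z\}}G(Z-\eta)/|Z|$ and $1_{\{-\eta\in Z\}}G(Z)/|Z|$ have the same mean. Integrating over $\eta$ gives
\begin{equation}\label{eq:uniform}
\E[G(Z)]=\E\Big[\frac1{|Z|}\int_ZG(Z-\eta)\,\dd\eta\Big].
\end{equation}
The limit in \eqref{eq:gibbs} is therefore $\E\|\xi-\eta\|_*$, for independent uniform points $\xi$ and $\eta$ of $Z$. Now $\|\xi-\eta\|_*$ is the total intensity of the hyperplanes that separate the two points. A given hyperplane separates them with probability $2q(1-q)$. So the limit is $I[g_1]$.

\textit{The entropy is fixed by scaling.} Let hyperplanes arrive in time at rate $\lambda(\dd x)\,\dd s$, and let $Z_t$ be the cell of the origin at time $t$. It has the law of $Z/t$, so $\E[\ln|Z_1|-\ln|Z_2|]=a\ln2$. Each arrival lowers $\ln|Z_t|$ by minus the logarithm of the fraction of the cell on the origin's side. By \eqref{eq:uniform}, the mean rate of decrease is $I[H]$ at time one. By scaling it is $I[H]/t$ at time $t$. Summing the jumps between times one and two with the compensation formula for Poisson processes gives
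\begin{equation}\label{eq:entropy}
I[H]=a.
\end{equation}

\textit{Comparing error with entropy.} Fix $Z$ and $x\in S\cap w^{*\perp}$. The map $s\mapsto q(x,s)$ is the distribution function of a marginal of a convex body, so its density $\psi$ is log-concave. The function $\zeta(u)=\psi(q^{-1}(u))$ is positive on $(0,1)$. It is concave, since its derivative is $(\ln\psi)'$ evaluated at $q^{-1}(u)$. For each of our three functions $g$,
\[
\int_\R g\big(q(x,s)\big)\,\dd s=\int_0^{1/2}g(u)\,K(u)\,\dd u,\qquad K(u)=\frac1{\zeta(u)}+\frac1{\zeta(1-u)} .
\]
The function $K$ is convex and symmetric about $1/2$, so it is non-increasing on $(0,1/2]$. Concavity makes $\zeta(u)/u$ and $\zeta(1-u)/u$ non-increasing, so $uK(u)$ is non-decreasing.

Both $g_1/H$ and $g_2/H$ are non-decreasing on $(0,1/2]$. For $g_2$ this follows from the concavity of $H$. For $g_1$ it holds because
\[
\frac{H(u)}{u(1-u)}=\sum_{k\ge0}\frac{u^k+(1-u)^k}{k+1}
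\]
is convex and symmetric. Chebyshev's integral inequality now gives, for $g=g_1$ or $g_2$ and with all integrals over $(0,1/2)$,
\[
\frac{\int g(u)\,u^{-1}\,\dd u}{\int H(u)\,u^{-1}\,\dd u}\le\frac{\int g\,K\,\dd u}{\int H\,K\,\dd u}\le\frac{\int g\,\dd u}{\int H\,\dd u}.
\]
The first denominator is $\Lambda=\ln2+\pi^2/12-\tfrac12\ln^22=1.27538\ldots$. The first numerator is $3/4$ for $g_1$ and $1/2$ for $g_2$. For $g_1$ the last ratio is $(1/6)/(1/4)$. Integrating over $x$, averaging over $Z$ and using \eqref{eq:entropy}, we find
\[
0.588\,a<\frac{3a}{4\Lambda}\le I[g_1]\le\frac{2a}3,\qquad I[g_2]\ge\frac a{2\Lambda}>0.392\,a .
\]
This proves (i).

\textit{Arbitrary algorithms.} We follow Le Cam's argument against superefficiency. If (ii) fails, there are an $m_0$ and a Borel set $B$ of positive measure, consisting of teachers whose slices span, such that $m\,\E[R_m]\le0.392\,a$ on $B$ for all $m\ge m_0$. Draw the teacher uniformly from $B$. Given the examples, it is uniform on the part of $B$ that fits them. So any classifier has conditional expected risk at least $\int g_2(q_m)\,\dd\mu$. Almost every point of $B$ is a density point. By \eqref{eq:bayes} and Fatou's lemma, the average of $m\,\E[R_m]$ over $B$ has lower limit at least $a/(2\Lambda)$. This is a contradiction.
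\end{proof}

\section{Conclusions}

Attunement responds to the data in a way that capacity does not, but it responds to particular kinds of structure. For a perceptron, a margin, a curve or a union of subspaces can lower it. A manifold or fractal of dimension above one that gives no mass to any hyperplane cannot, once a typical teacher cuts through it. In this respect the attunement describes learning correctly. The annealed prediction $a/m$ exceeds the true asymptotic Gibbs risk by a factor between $1.5$ and $1.71$ for all such inputs, and no other algorithm removes the dependence on $p$.

These results concern a fixed machine in the limit of small risk and many examples. A nearly flat manifold may behave like a subspace over a long range of $m$, and we have no estimate of where that range ends. What we have shown is that, apart from a bounded factor, any benefit of low intrinsic dimension above one must come before the asymptotic regime. We have not treated teachers that touch a fractal without cutting it. Nor have we treated networks with smooth activations. Their boundaries are curved, and they would need a general position theorem for nonlinear slices.

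\appendix
\vspace*{1cm}
{\noindent\huge\textbf{Appendices}}

\section{Existence of Slices}
\label{app:slices}

We first treat parallel slices. Let $\nu$ be a finite measure on a compact metric space $X$, and let $\tau:X\to\R$ be continuous. Disintegrate $\nu$ over its image $\tau\nu$. Let $\nu_u$ be the conditional measure on $\{\tau=u\}$, multiplied by the density at $u$ of the absolutely continuous part of $\tau\nu$. Then
\begin{equation}\label{eq:parallel}
\int\nu_u\,\dd u\le\nu ,
\end{equation}
with equality if $\tau\nu$ is absolutely continuous. Moreover, for almost every $u$,
\begin{equation}\label{eq:parlimit}
\frac1t\int f\Big(x,\frac{\tau(x)-u}t\Big)\,\nu(\dd x)\to\int\!\!\int_\R f(x,s)\,\dd s\,\nu_u(\dd x)
\end{equation}
for all continuous, compactly supported $f$. For $f(x,s)=\phi(x)g(s)$ this is Lebesgue's differentiation theorem for the measure $\tau(\phi\nu)$. We apply it to a countable dense set of functions $\phi$ that includes the constant one. General $f$ follow by uniform approximation, since $\nu\{|\tau-u|\le t\}=O(t)$.

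\begin{proof}[Proof of Lemma~\ref{lem:slices}]
The integral on the left of \eqref{eq:slice} is continuous in $(t,w)$. Existence of the limit, and its invariance under translations of $s$, can be tested on countably many functions. This gives the Borel dependence on $w$.

Slices are additive. After splitting $\mu$ into finitely many pieces and rotating, we may assume that it is carried by a cap $X=\{x\in S:x_1\ge1/2\}$. Write $x=(x_1,x')$ and $w=(-u,w')$. Then
\[
w\cdot x=x_1\big(\tau(x)-u\big),\qquad\tau(x)=w'\cdot x'/x_1 .
\]
Fix $w'$ and take $\nu=\mu$. Applying \eqref{eq:parlimit} to $f(x,x_1s)$ shows that the slice exists for almost every $u$, and that $\mu_w(\dd x)=\nu_u(\dd x)/x_1$. Lebesgue measure on $x^\perp$ is $\dd w'/x_1$ in the coordinates $w'$. So integrating \eqref{eq:parallel} over $w'$ gives \eqref{eq:flag}.

Suppose that $\mu$ has dimension above one. The points where its lower local dimension is at most one form a set of Hausdorff dimension at most one, which is null. Hence $\int|x-y|^{-1}\mu(\dd y)<\infty$ for almost every $x$. So $\mu$ is a countable sum of measures whose energy $\iint|x-y|^{-1}$ is finite, and the same is true of its image under $x\mapsto x'/x_1$. A compactly supported measure of finite energy has an absolutely continuous projection onto almost every line \citep[Theorem~9.7]{mattila}. Thus equality holds in \eqref{eq:parallel} for almost every $w'$.
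\end{proof}

\section{Slices in the Plane}
\label{app:plane}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
Using the charts of Appendix~\ref{app:slices}, it is enough to consider a finite, compactly supported, curve-free measure $\nu$ on $\R^2$. Let $\nu_{\sigma,u}$ be its slice, in the sense of \eqref{eq:parlimit}, on the line $z_2-\sigma z_1=u$. We show that it has no atoms for almost every $(\sigma,u)$. Define the truncated double cone
\[
X(z,\sigma,r,h)=\Big\{y:\ 0<|y_1-z_1|\le r,\ \Big|\frac{y_2-z_2}{y_1-z_1}-\sigma\Big|\le h\Big\}.
\]
Call $(z,\sigma)$ \textit{thin} if for every $\epsilon>0$ there is a $\delta>0$ with
\begin{equation}\label{eq:thin}
\nu\big(X(z,\sigma,r,h)\big)\le\epsilon\,r\,h\qquad\text{for all }r,h\in(0,\delta).
\end{equation}
It suffices to test rational $r$ and $h$, so the thin pairs form a Borel set. Let $\Theta_z$ be the set of slopes $\sigma$ for which the slice exists on the line through $z$ of slope $\sigma$. Denote that slice by $\nu^{z,\sigma}$.

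\textit{Step 1: for every $z$, the pair $(z,\sigma)$ is thin for almost every $\sigma\in\Theta_z$.} Restrict $\nu$ to $\{0<|y_1-z_1|\le r\}$, and let $\kappa_r$ be its image under the slope map $y\mapsto(y_2-z_2)/(y_1-z_1)$. The cone $X(z,\sigma,r,h)$ lies within vertical distance $rh$ of the line. So for $\sigma\in\Theta_z$ there is a finite $M(\sigma)$, which we may take to be Borel in $\sigma$, with
\begin{equation}\label{eq:M}
\kappa_r[\sigma-h,\sigma+h]\le M(\sigma)\,r\,h\qquad\text{for all }r,h>0.
\end{equation}
Split the cone at $|y_1-z_1|=r'$. Bound the inner part by \eqref{eq:M} and the outer part by the definition of the slice. Letting $h\to0$ and then $r'\to0$ gives
\begin{equation}\label{eq:derivative}
\limsup_{h\to0}\frac{\kappa_r[\sigma-h,\sigma+h]}{2h}\le r\,e_r(\sigma),\qquad e_r(\sigma)=\nu^{z,\sigma}\{0<|y_1-z_1|\le r\}.
\end{equation}
Note that $e_r(\sigma)\downarrow0$ as $r\downarrow0$.

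Fix $\epsilon>0$. Up to a null set, $\Theta_z$ is a countable union of compact sets $K$, on each of which $M\le M_0$ and $e_{r_0}\le\epsilon$ for some $M_0$ and $r_0$. Let $\sigma\in K$ be a density point of $K$, let $I=[\sigma-h,\sigma+h]$ and let $r\le r_0$. A measure whose upper derivative is at most $t$ on a set gives that set at most $t$ times its length \citep[Lemma~2.13]{mattila}. So \eqref{eq:derivative} gives $\kappa_r(I\cap K)\le2\epsilon rh$. Each component of $I\setminus K$ has an endpoint in $K$, so \eqref{eq:M} gives $\kappa_r(I\setminus K)\le M_0\,r\,|I\setminus K|$. Since $|I\setminus K|=o(h)$, we have $\kappa_r(I)\le3\epsilon rh$ for small $h$, uniformly in $r\le r_0$. Taking a sequence $\epsilon\to0$ completes the step.

\textit{Step 2: thin points cannot be atoms.} By Fubini's theorem, almost every $\sigma$ has the property that $(z,\sigma)$ is thin for $\nu$-almost every $z$ with $\sigma\in\Theta_z$. Fix such a slope, and shear the plane to make it zero. Put $\nu'=\int\nu_{0,u}\,\dd u$. By \eqref{eq:parallel} we have $\nu'\le\nu$. Also $0\in\Theta_z$ for $\nu'$-almost every $z$, so $\nu'$ is carried by thin points.

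The measure $\nu'$ vanishes on every Lipschitz graph $z_1=\varphi(z_2)$. Indeed, outside a null set $N$ of values of $z_2$, such a graph is covered by countably many $C^1$ graphs. These are null for $\nu$, and $\nu'(\R\times N)=0$.

Fix $\epsilon>0$. Cover the thin points by countably many Borel sets $E$, such that \eqref{eq:thin} holds on $E$ with a single $\delta$ and $E$ has horizontal width at most $\ell=\delta/3$. Let $Y$ be an interval of length $\eta<\ell\delta/8$ and put $E_Y=E\cap(\R\times Y)$. We claim that
\begin{equation}\label{eq:strip}
\nu'(E_Y)\le112\,\epsilon\,\eta .
\end{equation}
Divide horizontal lengths by $\ell$ and vertical lengths by $\eta$. Then $E_Y$ lies in a unit square, and $\nu(X(z,0,r,8))\le8\epsilon\eta r$ for $z\in E_Y$ and $r\le2$. For $z\in E_Y$ define
\[
d(z)=\sup\big\{|y_1-z_1|:\ y\in E_Y,\ |y_2-z_2|\le|y_1-z_1|\big\}\le1 .
\]
Any two points with $d=0$ satisfy $|y_1-z_1|\le|y_2-z_2|$. So these points lie on a Lipschitz graph and may be ignored. By the $5r$-covering lemma there are points $z^i\in E_Y$, with $d_i=d(z^i)>0$, for which the intervals $[z^i_2-d_i/5,\,z^i_2+d_i/5]$ are disjoint and the strips $\{|y_2-z^i_2|\le d_i\}$ cover the rest of $E_Y$. The disjoint intervals lie in an interval of length $7/5$, so $\sum_id_i\le7/2$.

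By the definition of $d_i$, a point of $E_Y$ in the $i$th strip also satisfies $|y_1-z_1^i|\le d_i$. Choose $y^i\in E_Y$ with $d_i/2\le|y^i_1-z^i_1|\le d_i$ and $|y^i_2-z^i_2|\le d_i$. Each point of $E_Y$ in the strip is at horizontal distance at least $d_i/4$ from one of $z^i$ and $y^i$. It is within $2d_i$ of both in each coordinate. It therefore lies in $X(z^i,0,2d_i,8)\cup X(y^i,0,2d_i,8)$, which has mass at most $32\epsilon\eta d_i$. Summing over $i$ proves \eqref{eq:strip}.

Since $\nu'(E_Y)=\int_Y\nu_{0,u}(E)\,\dd u$, it follows that $\nu_{0,u}(E)\le112\epsilon$ for almost every $u$. For almost every $u$ the sets $E$ carry $\nu_{0,u}$, so each of its atoms has mass at most $112\epsilon$. Letting $\epsilon\to0$ along a sequence finishes the proof.
\end{proof}

\section{The Limiting Cell}
\label{app:limit}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Choose a basis $e_1,\dots,e_a$ of $w^{*\perp}$ from the support of $\lambda$. There is a $c_0>0$ with $\max_j|v\cdot e_j|\ge2c_0$ for every unit vector $v\perp w^*$. By \eqref{eq:slice}, each of the $2a$ sets
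\[
\{x:\ |x-e_j|<c_0,\ 0<\pm\,w^*\cdot x<t\}
\]
has probability at least $ct$ for $t\le1$. With probability at least $1-2a\,\mathrm{e}^{-cmt}$ they all contain an example. In that case, for every $v$ there is an example with $|v\cdot x|\ge c_0$ and $|w^*\cdot x|<t$ for which these two numbers have opposite signs. A perceptron $w^*\cos\varphi+v\sin\varphi$, with $0\le\varphi\le\pi$, can then fit the examples only if $\varphi<\pi/2$ and $\tan\varphi<t/c_0$. Since $R\le\min(1,C\varphi)$, the variables $mR_\erm$ have uniformly exponential tails and are uniformly integrable.

The same argument for the Poisson process shows that $\sup_{\xi\in Z}|\xi|$ has an exponential tail. The distance from the origin to the nearest hyperplane is exponentially distributed. Together these give $\E\big|\ln|Z|\big|<\infty$.

Taking $t=1/m$ in \eqref{eq:slice} shows that the mean measure of the $m$ independent points $(x_i,\,m\,w^*\cdot x_i)$ converges vaguely to $\lambda(\dd x)\,\dd s$. So these points converge in law to the Poisson process. By Skorokhod's theorem we may suppose that they converge almost surely. The limit has points with $|x-e_j|<c_0$ and either sign of $s$, for each $j$. By the first paragraph, for large $m$ the perceptrons that fit the examples then correspond to a set $Z^{(m)}$ of vectors $\xi$ in a random ball of radius $A$ that does not depend on $m$. Only finitely many hyperplanes come near this ball, and they converge. So the indicator of $Z^{(m)}$ tends to that of $Z$ almost everywhere.

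The prior density of $\xi$ is proportional to $(1+|\xi|^2/m^2)^{-p/2}$, which tends to one on the ball. Hence the Gibbs distribution of $\xi$ tends in total variation to the uniform distribution on $Z$. By Lemma~\ref{lem:local}, $mR(w^*+\xi/m)\to\|\xi\|_*$ uniformly on the ball. With uniform integrability this proves \eqref{eq:gibbs}.

If $w^*$ is a density point of $B$, the part of the ball that corresponds to weights outside $B$ has volume tending to zero. Conditioning on $B$ therefore does not change the limiting distribution of $\xi$. It follows that $q_m(x)-q(x,\,m\,w^*\cdot x)\to0$ uniformly in $x$. Both terms lie in $\{0,1\}$ unless $|w^*\cdot x|\le A/m$, and this set has probability $O(1/m)$. The function $q$ is continuous away from $x=\pm w^*$, so \eqref{eq:slice} gives, almost surely,
\[
m\int g_2\big(q_m(x)\big)\,\mu(\dd x)\to\int\!\!\int_\R g_2\big(q(x,s)\big)\,\dd s\,\lambda(\dd x).
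\]
Fatou's lemma now yields \eqref{eq:bayes}.
\end{proof}

\end{document}
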